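# The price of incoherence for linear embeddings of low-dimensional sets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Puy, Davies and Gribonval showed that variable density sampling embeds a model with an $s$-dimensional secant set using about $s\mu^2\delta^{-2}$ measurements, where $\mu$ is a generalised coherence and $\delta$ is the restricted isometry constant. We ask how far this can be improved by choosing the basis. For large $s$, and for $\delta$ small but not exponentially small in $s$, we construct models with at most $\mathrm e^s$ normalised chords on which this many measurements are necessary in every basis of least coherence. The lower bound holds for arbitrary linear maps. One such model has a basis of coherence at most $0.01\sqrt{2s}$, yet every embedding of coherence at most $0.99\sqrt{2s}$ needs $\Omega(s^2\delta^{-2})$ measurements, while $O(s\delta^{-2})$ suffice at coherence $1.01\sqrt{2s}$. For finite models in this range, a matching construction determines the worst-case trade-off between coherence and number of measurements, up to constants, on both sides of the threshold $\sqrt{2s}$.

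***Index Terms*—** Compressed sensing, restricted isometry property, coherence, variable density sampling, lower bounds.

## 1. INTRODUCTION

In compressed sensing (CS), a signal from a model $\mathcal M$ in a Hilbert space $\mathcal H$ is acquired through a linear map $L:\mathcal H\to\mathbb R^m$. Stable recovery is possible when $L$ has the restricted isometry property (RIP) with constant $\delta\in(0,1)$:
$$1-\delta\le\|L y\|_2\le 1+\delta\quad\text{for all } y\in\mathcal S. \tag{1}$$
Here $\mathcal S$ is the set of normalised chords $(x_1-x_2)/\|x_1-x_2\|$ between distinct points of $\mathcal M$.

Puy, Davies and Gribonval [1] gave two constructions of $L$ when $\mathcal S$ has box-counting dimension below $s$. Up to logarithms, the first uses $s\delta^{-2}$ Gaussian measurements. The second samples $s\mu_p^2\delta^{-2}$ coefficients in a basis, where $\mu_p$ measures how large a single coefficient of a chord can be. They recommend choosing the basis so that $\mu_p$ is small. They also observe that their bound is quadratic in $s$ for sparse vectors, where a nearly linear bound is known.

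Two questions follow. Is the factor $\mu_p^2$ still needed once the basis has been optimised? Does a smaller coherence lead to fewer measurements? We show that the factor is needed, and that lowering the coherence by a constant factor can force the number of measurements up from order $s$ to order $s^2$.

Section 2 extends the coherence of [1] to all linear maps. Section 3 states the lower bound, and Section 4 gives a construction that matches it. Section 5 discusses the consequences for the design of $L$. The main proofs are in the appendices.

*Notations:* $\mathcal H$ is real and infinite-dimensional, and $\mathbb R^d$ is identified with a subspace of it. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $c_\gamma,C_\gamma$ denote positive constants depending only on $\gamma$. Their values may change between occurrences.

## 2. THE COHERENCE OF AN EMBEDDING

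### 2.1. Sampling schemes

We recall the setting of [1]. The model is assumed to satisfy
$$N_{\mathcal S}(\alpha)<\alpha^{-s}\quad\text{for all }\alpha<\epsilon_0, \tag{2}$$
where $N_{\mathcal S}$ is the covering number. If $|\mathcal S|\le \mathrm e^s$, this holds with $\epsilon_0=1/\mathrm e$.

A *sampling scheme* consists of a map $Px=(\langle\phi_i,x\rangle)_{i\le d}$ and a probability vector $p\in\mathbb R^d$. The map must satisfy $\|Px\|_2\le\|x\|$ on $\mathcal H$ and $\|Py\|_2\ge1-\epsilon$ on $\mathcal S$. With $\mathsf W=\operatorname{diag}(\sqrt{p_i/\|p\|_\infty})$, set
$$\epsilon_p=1-\inf_{y\in\mathcal S}\frac{\|\mathsf WPy\|_2}{\|Py\|_2},\qquad \mu_p=\|p\|_\infty^{-1/2}\sup_{y\in\mathcal S}\frac{\|Py\|_\infty}{\|\mathsf WPy\|_2}.$$
One draws $i_1,\dots,i_m$ independently from $p$ and defines
$$Lx=(m\|p\|_\infty)^{-1/2}\big(\langle\phi_{i_j},x\rangle\big)_{j\le m}. \tag{3}$$
By [1, Corollary 7], if $\delta<\epsilon_0$ and $\epsilon,\epsilon_p\le\delta/3$, then (1) holds with probability at least $1-\rho$ once
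$$m\ge C\max\{s\mu_p^2\delta^{-2},s\}\,\log\big[C/(\delta\|p\|_\infty\rho)\big]. \tag{4}$$

For $\mathcal M\subset\mathbb R^d$, the *coherence of an orthonormal basis* of $\mathbb R^d$ means $\mu_p$ for the uniform $p$. In that case $\epsilon=\epsilon_p=0$.

### 2.2. Arbitrary linear maps

**Definition 1.** *The coherence of a linear map $L:\mathcal H\to\mathbb R^m$ on $\mathcal M$ is*
$$\mu(L)=\sqrt m\,\sup_{y\in\mathcal S}\|Ly\|_\infty .$$

Since $\|\mathsf WPy\|_2\le1$ on $\mathcal S$, every realisation of (3) satisfies $\mu(L)\le\mu_p$. A lower bound for maps of small coherence therefore covers all choices of subspace, basis and density with small $\mu_p$. It also covers any deterministic selection of the indices.

## 3. A MODEL ON WHICH INCOHERENCE IS COSTLY

### 3.1. The lower bound

Our model consists of the origin and two codebooks of random spike trains. Its least coherence is of order $\kappa$, a parameter that we can choose. The cost of coherence $\mu$ is described by
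$$\Phi(\kappa,\mu,\delta)=\frac{\kappa^2}{\delta\,\log\kappa\,\cdot\,\log\!\Big(1+\dfrac{\delta\mu^2}{\kappa^2\log\kappa}\Big)}\ \ge\ \frac{\kappa^4}{\mu^2\delta^2}. \tag{5}$$
This function decreases with $\mu$. The two sides of (5) are comparable while $\mu^2\le\kappa^2\log\kappa/\delta$. Beyond that point, $\Phi$ decreases only logarithmically.

**Theorem 2.** *For every $\gamma\in(0,1)$ there exists $s_\gamma$ such that the following holds. Assume that*
$$s\ge s_\gamma,\qquad 4\le\kappa\le\sqrt s,\qquad \mathrm e^{-\gamma s/400}\le\delta\le\gamma/500, \tag{6}$$
*and let $d=\lceil s^3\delta^{-4}\rceil$. There is a model $\mathcal M\subset\mathbb R^d$ with $|\mathcal S|\le\mathrm e^s$, on which the canonical basis has coherence at most $\kappa$, such that every linear map $L:\mathcal H\to\mathbb R^m$ satisfying (1) obeys:*

*(i) $m\ge c\,s\delta^{-2}$;*

*(ii) $\mu(L)\ge\kappa/48$;*

*(iii) if $\mu(L)\le\mu$ and $\mu^2\le(2-\gamma)s$, then $m\ge c_\gamma\,s\,\Phi(\kappa,\mu,\delta)$.*

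*Moreover:*

*(iv) some orthonormal basis of $\mathbb R^d$ has coherence at most $\sqrt{(2+\gamma)s}$, and $\lceil Cs\delta^{-2}\rceil$ uniform samples in this basis satisfy (1) with probability at least $0.9$.*

The proof occupies Appendices A to C. It first shows that a map which is less coherent than a Gaussian matrix must place a fixed share of its energy on a few entries of each row. It then shows that the RIP limits the energy carried by such entries at each magnitude.

Taking $\kappa=\beta\sqrt s$ and using (5) gives a quadratic gap.

**Corollary 3.** *Let $\beta\in(0,1]$ and assume (6) with $\kappa=\beta\sqrt s$. The model of Theorem 2 has a basis of coherence at most $\beta\sqrt s$. Every linear map with the RIP (1) and $\mu(L)^2\le(2-\gamma)s$ has*
$$m\ge c_\gamma\,\beta^4s^2\delta^{-2},$$
*whereas $m\le Cs\delta^{-2}$ is achievable with $\mu(L)^2\le(2+\gamma)s$.*

### 3.2. A model of positive dimension

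The lower bounds pass to any larger model, so they do not depend on $\mathcal M$ being finite. Our model contains $0$, satisfies $|\mathcal M|^2\le\mathrm e^s$, and has chords of length in $[1/2,2]$ with entries at most $\kappa/\sqrt d$ in modulus. Consider the self-similar set
$$\mathcal M_\infty=\Big\{\sum_{t\ge0}10^{-t}x_t\ :\ x_t\in\mathcal M\Big\}\supset\mathcal M .$$
Rescale a chord so that its first differing pair of digits has weight one. Its length is then at least $1/2-2/9=5/18$, so the canonical basis has coherence at most $4\kappa$.

The first $T$ pairs of digits determine the normalised chord to within $20\cdot10^{-T}$. Hence (2) holds with $3s$ in place of $s$ and $\epsilon_0=1/\mathrm e$. Conversely, $\mathcal M_\infty$ has dimension $\log|\mathcal M|/\log10$, and normalising a piece that avoids the origin loses at most one dimension. Since $|\mathcal M|\ge \mathrm e^{s/2}/2$, the secant set has box-counting dimension of order $s$. Statements (i)–(iii) hold for $\mathcal M_\infty$ unchanged.

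### 3.3. Comparison with known lower bounds

Larsen and Nelson proved that the Johnson–Lindenstrauss dimension is optimal for linear maps [3], and later for all maps [4]. Jain [5] settled the full range of parameters. Statement (i) is a bound of this type, and our use of a random set that defeats all linear maps at once follows [3]. Such bounds cannot exceed the order $s\delta^{-2}$, which Gaussian maps attain under (2) with $\epsilon_0=1/\mathrm e$ [2, 6].

Additional logarithmic factors are known to be necessary for random sampling in a specific basis, such as the Hadamard basis [7]. There are also lower bounds for RIP matrices assumed to be sparse in given coordinates [8, 9]. We borrow from these works the idea of testing a matrix on sign patterns aligned with its large entries, one magnitude at a time.

Statement (iii) fixes no basis and assumes no sparsity. To our knowledge, it is the first bound above the Gaussian order that follows from small coherence alone.

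## 4. A MATCHING CONSTRUCTION

### 4.1. Mixing samples at several scales

Start from a scheme with $\mu_p\le\kappa$, and let $b=\phi_i/\sqrt{\|p\|_\infty}$ with $i$ drawn from $p$. Given $\mu\ge\kappa$, put $\omega=\delta\mu^2/(\kappa^2\log\kappa)$ and build $L$ as follows.

1. If $\omega\le16$, take $\ell=1$ and $n=\lfloor\mu^2/\kappa^2\rfloor$. Otherwise take $\ell=\lfloor\log_4(\omega/2)\rfloor$ and $n=\lceil\log\kappa/\delta\rceil$.
2. Form a unit vector $w$ which, for each $i=0,\dots,\ell-1$, has $n4^i$ entries equal to $(\ell n4^i)^{-1/2}$.
3. Let the rows of $L$ be independent copies of $m^{-1/2}\sum_jw_j\varepsilon_jb_j$. Here the $b_j$ are independent copies of $b$, and the $\varepsilon_j$ are independent random signs.

**Theorem 4.** *Let $s\ge1$, $\mu\ge\kappa\ge4$ and $\delta,\rho\in(0,1)$. Suppose that $|\mathcal S|\le\mathrm e^s$ and that the scheme satisfies $\mu_p\le\kappa$ and $\epsilon+\epsilon_p\le\delta/2$. Then the map above has $\mu(L)\le\mu$. It satisfies (1) with probability at least $1-\rho$ provided that*
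$$m\ge C\,\big(s+\log(2/\rho)\big)\big(\delta^{-2}+\Phi(\kappa,\mu,\delta)\big).$$

The proof is in Appendix D.

We can now determine the worst case. Consider all models with $|\mathcal S|\le\mathrm e^s$ that have an orthonormal basis of coherence at most $\kappa$. Let $m^*$ be the least integer such that each of them admits a linear map with the RIP (1), coherence at most $\mu$, and at most $m^*$ rows.

**Corollary 5.** *Assume (6). If $\kappa^2\le\mu^2\le(2-\gamma)s$, then*
$$c_\gamma\, s\big(\delta^{-2}+\Phi(\kappa,\mu,\delta)\big)\le m^*\le C s\big(\delta^{-2}+\Phi(\kappa,\mu,\delta)\big).$$
*If $\mu^2\ge(2+\gamma)s$, then $cs\delta^{-2}\le m^*\le Cs\delta^{-2}$.*

*Proof.* Theorems 2 and 4 give everything except the last inequality. A normalised Gaussian matrix on the span of $\mathcal S$, with $m=\lceil Cs\delta^{-2}\rceil$ rows, satisfies (1) with probability at least $3/4$. By a union bound, it has $\mu(L)^2\le2s+2\log(4m)$ with probability at least $3/4$. Under (6), this is at most $(2+\gamma)s$. □

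### 4.2. Comparison with known constructions

Sparse random combinations of the coordinates of well-spread vectors were used by Ailon and Chazelle [10] and by Matoušek [11]. Sharp relations between the flatness of the input and the embedding dimension are known for feature hashing and sparse Johnson–Lindenstrauss matrices [12, 13]. Those results concern specified random ensembles and do not constrain the flatness of the output. In our construction, the weights are spread over $\ell$ scales. This produces the second logarithm in (5), and Theorem 2 shows that no linear map gains more in the worst case.

## 5. CONSEQUENCES FOR THE DESIGN OF L

First, optimising the scheme cannot remove the factor $s\mu_p^2\delta^{-2}$ from (4). On our model, schemes with $\mu_p\le\kappa$ exist, and by (iii) each of them needs $m\ge c_\gamma s\kappa^2\delta^{-2}$. For the canonical basis and fixed $\rho$, condition (4) is therefore sharp up to its logarithm, which is of order $\log(s/\delta)$ here.

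Second, minimising $\mu_p$ can be counterproductive. On the same model, the more coherent basis in (iv) needs fewer samples by a factor of order $\kappa^2$, which can be of order $s$.

Third, the optimal trade-off can be reached within the framework of [1]. Suppose that $p$ is uniform. List the $d'$ equally likely outcomes of $\sum_jw_j\varepsilon_jb_j$ and divide them by $\sqrt{d'}$. They define a map $P'$ with $\|P'x\|_2=\|Px\|_2$, and the map of Theorem 4 is uniform sampling from $P'$.

## 6. CONCLUSION

For finite models in the range (6), we determined the worst-case number of linear measurements under a coherence constraint, outside an arbitrarily narrow relative window around the Gaussian value $\sqrt{2s}$. The behaviour inside that window remains open. For infinite models satisfying (2), our lower bounds apply, but we have not proved a matching upper bound.

## A. CONSTRUCTION OF THE MODEL

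In Appendices A to C we assume (6), with $s_\gamma$ sufficiently large. Set
$$N=\lfloor\mathrm e^{s/2}/3\rfloor,\qquad \eta=\mathrm e^{-(1/2-\gamma/16)s}.$$
The polynomials of degree at most two on $\mathbb R^d$ form a space of dimension $D\le3d^2\le\mathrm e^{\gamma s/32}$.

The letter $a$ denotes either of the amplitudes $2$ and $\kappa/2$. Under $\mathbb P_a$, the vector $\zeta\in\mathbb R^d$ has independent entries, equal to $a$ and to $-a$ with probability $1/(2a^2)$ each, and to $0$ otherwise. These entries are centred and have variance one.

We use the $\varepsilon$-net theorem [14]. For a class of VC dimension at most $D$, a sample of at least $CD\eta^{-1}\log(2/\eta)$ independent points meets every member of probability greater than $\eta$, with probability at least $0.9$. The sets $\{F>0\}$, with $F$ in a $D$-dimensional space of functions, form such a class.

**Lemma 6.** *There are two codebooks $\mathcal C_a\subset\{0,\pm a\}^d$ of $N$ words each, one for each amplitude, with the following properties.*

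1. *Any two words $\zeta,\zeta'$ among the $2N$ satisfy $\big|\|\zeta\|_2^2-d\big|\le\delta d$ and $|\langle\zeta,\zeta'\rangle|\le\delta d$.*
2. *If $\deg F\le2$ and $F\le0$ on $\mathcal C_a$, then $\mathbb P_a\{F>0\}\le\eta$.*

*Proof.* Draw all words independently. The variables $\zeta_j^2-1$ and $\zeta_j\zeta_j'$ are centred, with modulus and variance at most $\kappa^2/4\le s$. By Bernstein's inequality, each condition in item 1 fails with probability at most $2\exp(-d\delta^2/(3s))\le2\mathrm e^{-2s}$. There are at most $\mathrm e^s$ conditions. Item 2 holds for each codebook with probability at least $0.9$, because $N\ge CD\eta^{-1}\log(2/\eta)$. □

The model $\mathcal M$ consists of $0$ and the $2N$ vectors $\zeta/\sqrt d$. Thus $|\mathcal S|\le(2N+1)^2\le\mathrm e^s$. A chord between two nonzero points has length in $[1,2]$ and entries at most $\kappa/\sqrt d$ in modulus. A chord from the origin has length in $[1/2,2]$ and entries at most $\kappa/(2\sqrt d)$. The canonical basis therefore has coherence at most $\kappa$.

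The next lemma lets us test an embedding on distributions chosen after the embedding is known.

**Lemma 7.** *Let $\nu$ be a probability measure with density $f$ relative to $\mathbb P_a$, where $\mathbb E_af^2\le\mathrm e^{s/8}$. If $\deg F\le2$, then $|\mathbb E_\nu F|\le2\max_{\mathcal C_a}|F|$.*

*Proof.* Let $A=\max_{\mathcal C_a}|F|$, and let $\|F\|_\infty$ be the maximum of $|F|$ on $\{0,\pm a\}^d$. Lemma 6, applied to $\pm F-A$, gives $\mathbb P_a\{|F|>A\}\le2\eta$.

The functions $1$, $\zeta_j$, $(\zeta_j^2-1)/\sqrt{a^2-1}$ and $\zeta_j\zeta_l$ for $j<l$ are orthonormal and bounded by $a^2$. Hence
$$\|F\|_\infty\le a^2\sqrt D\,(\mathbb E_aF^2)^{1/2}\le a^2\sqrt D\,\big(A+\sqrt{2\eta}\,\|F\|_\infty\big).$$
For large $s$ we have $2a^2(2D\eta\,\mathrm e^{s/8})^{1/2}\le1$. It follows that $\|F\|_\infty\le2a^2\sqrt D A$. By the Cauchy–Schwarz inequality,
$$\mathbb E_\nu|F|\le A+\|F\|_\infty(2\eta\,\mathrm e^{s/8})^{1/2}\le2A.\qquad\square$$

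Define
$$V=\Big\{v\in[-a,a]^d:\ \sum_j\log(1+2v_j^2)\le s/8\Big\},\qquad \|z\|_*=\max_{v\in V}\langle z,v\rangle .$$
For $v\in V$, let $\nu_v$ be the following product measure. Entry $j$ equals $a\operatorname{sign}(v_j)$ with probability $|v_j|/a$, and is otherwise drawn from its original law. The density of this entry has second moment $1+(v_j/a)^2(2a^2-1)\le1+2v_j^2$. Lemma 7 therefore applies to $\nu_v$. Moreover,
$$\mathbb E_{\nu_v}\zeta_j=v_j,\qquad \mathbb E_{\nu_v}\zeta_j^2=1+(a-1/a)|v_j|. \tag{7}$$

Let $\Lambda=\log(1+2a^2)$ and $k=\lfloor s/(8\Lambda)\rfloor$. Then $\Lambda\le a^2$ and $k\ge\max\{2,s/(16\Lambda)\}$. Write $z=z^{\rm h}+z^{\rm t}$, where the *head* $z^{\rm h}$ keeps the $k$ entries of largest modulus and $z^{\rm t}$ is the *tail*. This splitting is modelled on [15].

**Lemma 8.** *For all $z\in\mathbb R^d$, we have $\|z^{\rm h}\|_1\le\|z\|_*/a$ and $\|z^{\rm t}\|_2\le4\|z\|_*/\sqrt s$.*

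*Proof.* The first bound holds because $a\operatorname{sign}(z^{\rm h})\in V$. For the second, assume $z^{\rm t}\neq0$ and let $v=(\sqrt s/4)\,z^{\rm t}/\|z^{\rm t}\|_2$. If $\|v\|_\infty\le a$, then $v\in V$ and the bound follows. Otherwise,
$$\|z^{\rm t}\|_2<\frac{\sqrt s}{4a}\|z^{\rm t}\|_\infty\le\frac{\sqrt s\,\|z\|_*}{4a^2k}\le\frac{4\Lambda\|z\|_*}{a^2\sqrt s}\le\frac{4\|z\|_*}{\sqrt s}.\qquad\square$$

## B. THE STRUCTURE OF AN EMBEDDING

Let $L$ satisfy (1). Write its restriction to $\mathbb R^d$ as $\sqrt{d/m}\,\mathsf X$. Put $\mathsf G=\mathsf X^\intercal\mathsf X/m$, and let $g$ be the diagonal of $\mathsf G$. The polynomial
$$F(\zeta)=\zeta^\intercal\mathsf G\zeta-1=\|L(\zeta/\sqrt d)\|_2^2-1$$
is at most $4\delta$ in modulus on both codebooks. Hence $|\mathbb E_\nu F|\le8\delta$ for every $\nu$ as in Lemma 7.

**Lemma 9.** *For either amplitude,*
$$|\operatorname{tr}\mathsf G-1|\le8\delta,\qquad \|g^{\rm h}\|_1\le\frac{22\delta}{a^2},\qquad \|g^{\rm t}\|_2\le\frac{88\delta}{a\sqrt s}. \tag{8}$$
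*Moreover, every $\sigma\in\{0,\pm1\}^d$ with at most $k$ nonzero entries satisfies*
$$\|\mathsf X\sigma\|_2^2\le22m\delta/a^2. \tag{9}$$

*Proof.* By (7),
$$\mathbb E_{\nu_v}F=\operatorname{tr}\mathsf G-1+(a-1/a)\sum_j|v_j|g_j+\sum_{j\ne l}\mathsf G_{jl}v_jv_l .$$
Taking $v=0$ bounds the trace. Averaging over all sign changes of $v$ removes the last sum. This gives $\|g\|_*\le16\delta/(a-1/a)\le22\delta/a$, and Lemma 8 completes (8).

For $v=a\sigma$, the same identity gives
$$a^2\sigma^\intercal\mathsf G\sigma\le16\delta+\sum_{j:\sigma_j\ne0}g_j\le22\delta.\qquad\square$$

**Lemma 10.** *Take $a=\kappa/2$, assume $\mu(L)\le\mu$, and let $x$ be a row of $\mathsf X$. Then*
$$\|x^{\rm h}\|_1\le4\mu/a,\qquad\|x^{\rm t}\|_2\le16\mu/\sqrt s. \tag{10}$$
*There is an absolute constant $a_0$ such that, if $a\ge a_0$ and $\mu^2\le(2-\gamma)s$, then*
$$\|x^{\rm t}\|_2^2\le1-\gamma/8. \tag{11}$$

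*Proof.* On $\mathcal C_a$ we have $|\langle x,\zeta\rangle|\le\mu\|\zeta\|_2/\sqrt d\le2\mu$. Lemma 7 and (7) give $\|x\|_*\le4\mu$, and Lemma 8 gives (10).

Suppose that (11) fails. Set
$$z=x^{\rm t}/\|x^{\rm t}\|_2,\qquad Z=\langle z,\zeta\rangle,\qquad t=\sqrt{(1-\gamma/4)s}.$$
We derive incompatible bounds on $\mathbb P_a\{Z>t\}$.

*Upper bound.* For $\zeta,\zeta'\in\mathcal C_a$ we have $\langle x,\zeta-\zeta'\rangle\le\mu\sqrt{2+4\delta}=:2u$. So one of the two functions $\pm\langle x,\cdot\rangle$ is at most $u$ on $\mathcal C_a$. Lemma 6 and symmetry give $\mathbb P_a\{\langle x,\zeta\rangle>u\}\le\eta$.

The variable $\langle x^{\rm h},\zeta\rangle$ is symmetric and independent of $Z$. Hence $\mathbb P_a\{\langle x^{\rm t},\zeta\rangle>u\}\le2\eta$. Since
$$u^2\le(1-\gamma/2)(1+2\delta)s\le(1-3\gamma/8)s\le t^2\|x^{\rm t}\|_2^2,$$
we obtain
$$\mathbb P_a\{Z>t\}\le2\eta. \tag{12}$$

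*Lower bound.* We use Cramér's exponential change of measure. By (10),
$$\|z\|_\infty\le\frac{4\mu}{ak\|x^{\rm t}\|_2}\le\frac{100\Lambda}{a\sqrt s}.$$
Choose $a_0\ge3$ such that $200\Lambda\le a$ whenever $a\ge a_0$. For $|\tau|\le1$,
$$\varphi(\tau):=\mathbb E_a\mathrm e^{\tau\zeta_j}=1+\frac{\cosh(a\tau)-1}{a^2}\ge1+\frac{\tau^2}2+\frac{\tau^4}4\ge\mathrm e^{\tau^2/2}.$$
Thus $\psi(\lambda):=\log\mathbb E_a\mathrm e^{\lambda Z}\ge\lambda^2/2$ for $0\le\lambda\le2\sqrt s$.

Let $t'=t+s^{1/4}$, which is at most $\sqrt s$ for large $s$. The function $\lambda t'-\psi(\lambda)$ vanishes at $0$, has positive derivative there, and is nonpositive at $2t'$. It therefore has a maximiser $\lambda\in(0,2t')$. At this point $\psi'(\lambda)=t'$ and $\lambda t'-\psi(\lambda)\le t'^2/2$.

Let $\mathbb Q$ be the product measure with density $\mathrm e^{\lambda Z-\psi(\lambda)}$. Then $\mathbb E_{\mathbb Q}Z=t'$, and
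$$\mathbb E_{\mathbb Q}\zeta_j=\frac{\sinh(a\lambda z_j)}{a\varphi(\lambda z_j)},\qquad \mathbb E_{\mathbb Q}\zeta_j^2=\frac{\cosh(a\lambda z_j)}{\varphi(\lambda z_j)}\le1+a|\mathbb E_{\mathbb Q}\zeta_j| .$$
As $z_j\mathbb E_{\mathbb Q}\zeta_j\ge0$, it follows that
$$\operatorname{Var}_{\mathbb Q}Z\le1+a\|z\|_\infty t'\le1+100\Lambda\le C\log s.$$
Chebyshev's inequality gives $\mathbb Q\{|Z-t'|<s^{1/4}\}\ge1/2$. Returning to $\mathbb P_a$,
$$\mathbb P_a\{Z>t\}\ge\tfrac12\,\mathrm e^{\psi(\lambda)-\lambda t'-\lambda s^{1/4}}\ge\mathrm e^{-(1/2-\gamma/8)s-Cs^{3/4}}.$$
For large $s$, this contradicts (12). □

## C. PROOF OF THEOREM 2

**Statement (i).** We use the amplitude $a=2$. Let $r_j=(\sum_{l\ne j}\mathsf G_{jl}^2)^{1/2}$, and fix $u\in V$ with nonnegative entries.

Partition the coordinates into sets $I$ and $J$. Draw $\zeta_I$ from its original law, and put $z=\mathsf G_{JI}\zeta_I$ and $v_j=u_j\operatorname{sign}(z_j)$ for $j\in J$. Then draw $\zeta_J$ from $\nu_v$, or from $\nu_{-v}$. Lemma 7 applies to both resulting laws. In the difference of the two expectations of $F$, only the cross term between $I$ and $J$ survives. Thus
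$$4\,\mathbb E\sum_{j\in J}u_j|z_j|\le16\delta .$$

Now choose the partition uniformly at random. Given $j\in J$, we have $z_j=\sum_{l\ne j}\mathsf G_{jl}\zeta_l\mathbf 1_{l\in I}$. The variables $\zeta_l\mathbf 1_{l\in I}$ are independent and symmetric, with mean modulus $1/4$. The inequalities of Jensen and Khintchine give $\mathbb E[|z_j|\mid j\in J]\ge r_j/(4\sqrt2)$. Hence $\|r\|_*\le46\delta$, and Lemma 8 gives $\|r^{\rm t}\|_2\le184\delta/\sqrt s$.

Delete the at most $2k$ indices in the heads of $r$ and $g$. By (8), the remaining principal submatrix $\mathsf G'$ satisfies
$$\operatorname{tr}\mathsf G'\ge1-19\delta\ge\tfrac12,\qquad\|\mathsf G'\|_F^2\le(184^2+44^2)\,\delta^2/s.$$
Therefore
$$m\ge\operatorname{rank}\mathsf G'\ge\frac{(\operatorname{tr}\mathsf G')^2}{\|\mathsf G'\|_F^2}\ge\frac{s}{(400\,\delta)^2}.$$
In particular, $m\ge s$.

From now on, $a=\kappa/2$.

**Statement (ii).** By (8), some row of $\mathsf X$ has norm at least $1/2$. By (10) and $\kappa\le\sqrt s$, its norm is at most $24\mu(L)/\kappa$.

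**Statement (iii).** If $a<a_0$, then (ii) gives $\Phi\le C\delta^{-2}$, and (i) suffices. Assume $a\ge a_0$, and define
$$\alpha=\frac{m\delta\Lambda}{a^2s},\qquad \omega'=\frac{\delta\mu^2}{a^2\Lambda}.$$
Since $\Lambda$ is comparable to $\log\kappa$, it is enough to prove
$$\alpha\log(1+\omega')\ge c_\gamma. \tag{13}$$

Call the sum of squares of a set of entries of $\mathsf X$ its *energy*. By (8) and (11), the heads of the rows have total energy at least $(\gamma/8-8\delta)m\ge\gamma m/10$. Define two thresholds by
$$\tau_0=\frac{\gamma a}{160\mu},\qquad\tau_1^2=\frac{80\cdot88^2\,m\delta^2}{\gamma a^2s}.$$

By (10), the head entries of modulus at most $\tau_0$ have energy at most $m\tau_0\cdot4\mu/a=\gamma m/40$.

An entry of modulus above $\tau_1$ lies in a column with $g_j>\tau_1^2/m$. By (8), these columns have energy at most
$$m\Big(\|g^{\rm h}\|_1+\frac m{\tau_1^2}\|g^{\rm t}\|_2^2\Big)\le m\Big(\frac{22\delta}{a^2}+\frac\gamma{80}\Big)\le\frac{\gamma m}{40}.$$
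Consequently,
$$\text{the entries with modulus in }(\tau_0,\tau_1]\text{ have energy at least }\gamma m/20. \tag{14}$$

In particular, $1<\tau_1^2/\tau_0^2=C_\gamma\alpha\omega'$. This proves (13) when $\omega'\le1$. When $\omega'>1$, we may assume that $\alpha\le\alpha_0$ for a small constant $\alpha_0\le1$ depending on $\gamma$, since otherwise (13) is immediate.

Put $A=352\alpha$, so that $22m\delta/a^2\le Ak$. We claim that, for every $\tau\ge\tau_0$, the entries with modulus in $(\tau,2\tau]$ have energy at most $9Am$.

Let $h=\lfloor2A/\tau^2\rfloor+1$. Since $\mu^2\le2s$ and $s/a^2\le16k$, we have $2A/\tau_0^2\le C\alpha k/\gamma^2$. Thus $h\le k$ if $\alpha_0$ is small enough. Set $q=\lfloor k/h\rfloor\ge k/(2h)$.

Call a set of $h$ columns a *block* if some row exceeds $\tau$ in modulus on all of them. Suppose that there are $q$ disjoint blocks. Let $\sigma_i$ be the sign pattern of the corresponding row on the $i$th block, extended by zero. With independent random signs $\varepsilon_i$,
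$$\mathbb E\Big\|\mathsf X\sum_{i\le q}\varepsilon_i\sigma_i\Big\|_2^2=\sum_{i\le q}\|\mathsf X\sigma_i\|_2^2\ge qh^2\tau^2\ge\frac{kh\tau^2}2>Ak .$$
This contradicts (9).

A maximal family of disjoint blocks therefore covers at most $k$ columns. By (8), these columns have energy at most $Ak\le Am$. Outside them, each row has at most $h-1\le2A/\tau^2$ entries of modulus above $\tau$. Those in $(\tau,2\tau]$ contribute at most $8A$ per row, which proves the claim.

The interval $(\tau_0,\tau_1]$ is covered by at most $1+\log_2(\tau_1/\tau_0)\le C_\gamma\log(1+\omega')$ such dyadic intervals. Comparing with (14) proves (13).

**Statement (iv).** Draw an orthonormal basis $(\phi_i)$ from the Haar measure. For a unit vector $y$, the spherical cap bound gives $\mathbb P\{\sqrt d\,|\langle\phi_i,y\rangle|>t\}\le2\mathrm e^{-t^2/2}$. With probability at least $0.9$, the squared coherence is therefore at most $2s+2\log(20d)\le(2+\gamma)s$.

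Draw $m=\lceil Cs\delta^{-2}\rceil$ uniform indices. They are distinct except with probability at most $m^2/d=O(1/s)$. Given distinct indices, (3) is a rescaled uniformly random projection. It distorts the norm of a fixed unit vector by more than $\delta$ with probability at most $2\mathrm e^{-cm\delta^2}$ [16].

For large $C$ and $s$, the RIP thus fails with probability at most $0.01$ over the basis and the indices together. By Markov's inequality, the conditional failure probability is at most $0.1$ on a set of bases of measure at least $0.9$. Some basis has both properties. □

## D. PROOF OF THEOREM 4

**Coherence.** If $\omega\le16$, then $\|w\|_1^2=n\le\mu^2/\kappa^2$. Otherwise $n\le2\log\kappa/\delta$, and $\|w\|_1^2\le4^\ell n\le\mu^2/\kappa^2$. Since $|\langle b,y\rangle|\le\kappa$ on $\mathcal S$, we get $\mu(L)\le\mu$.

In both cases, the parameters satisfy
$$\delta n\le16\log\kappa,\qquad \delta n\ell\ge c\log\kappa\cdot\log(1+\omega). \tag{15}$$

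**The Laplace transform of one measurement.** Fix $y\in\mathcal S$. Let $U_j=\varepsilon_j\langle b_j,y\rangle$ and $Z=\sum_jw_jU_j$. The $U_j$ are symmetric and bounded by $\kappa$. Their standard deviation is $\sigma=\|\mathsf WPy\|_2\in[1-\delta/2,1]$. Put
$$B=\kappa\|w\|_\infty=\kappa/\sqrt{\ell n},\qquad K=1+B^2,\qquad\chi(x)=\cosh x-1-x^2/2 .$$
The moment bounds $\mathbb EU_j^{2i}\le\kappa^{2i-2}$, together with $|U_j|\le\kappa$, give
$$\log\mathbb E\,\mathrm e^{tZ}\le\frac{\sigma^2t^2}2+R(t),\qquad R(t)=\sum_j\min\big\{\kappa^{-2}\chi(\kappa tw_j),\ \kappa|t|w_j\big\}.$$

We bound $R$ in two ways. First, $\chi(x)\le x^4\mathrm e^{|x|}$ gives
$$R(t)\le B^2t^4\mathrm e^{B|t|}.$$
Second, for $t\ne0$, group the weights by scale and write $x_i=B|t|2^{-i}$. Then
$$R(t)=\frac{t^2}\ell\sum_{i<\ell}\min\Big\{\frac{\chi(x_i)}{x_i^2},\frac{\kappa^2}{x_i}\Big\}.$$
The function $\chi(x)/x^2$ is at most $\mathrm e^x/12$, and it decreases by a factor of at least four when $x$ is halved. The terms with $x_i\le\log\kappa$ therefore sum to at most $\kappa$. The other terms sum to at most $2\kappa^2/\log\kappa$. Hence
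$$R(t)\le Ht^2,\qquad H=\frac{3\kappa^2}{\ell\log\kappa}.$$
Using both bounds in $\mathrm e^R\le1+R\mathrm e^R$, we obtain
$$\mathbb E\,\mathrm e^{tZ}\le\mathrm e^{\sigma^2t^2/2}+B^2t^4\,\mathrm e^{B|t|+(H+1/2)t^2}. \tag{16}$$

**Concentration.** Let $\lambda=c_1\delta/K$, where $c_1$ is a small absolute constant. By (15), $H\lambda\le3c_1\delta n/\log\kappa\le48c_1$. We may thus assume that $2\lambda B^2\le1$ and $(2H+1)\lambda\le1/4$.

Substitute $t=\sqrt{2\lambda}\,\xi$ in (16), where $\xi$ is a standard Gaussian variable, and integrate:
$$\mathbb E\,\mathrm e^{\lambda Z^2}\le(1-2\lambda\sigma^2)^{-1/2}+4B^2\lambda^2\,\mathbb E\big[\xi^4\mathrm e^{|\xi|+\xi^2/4}\big]\le1+\lambda\sigma^2+CK\lambda^2 .$$
Since $\mathbb EZ^4\le3+B^2$, we also have $\mathbb E\,\mathrm e^{-\lambda Z^2}\le1-\lambda\sigma^2+CK\lambda^2$. The constant $C$ does not depend on $c_1$.

The quantity $\|Ly\|_2^2$ is the average of $m$ independent copies of $Z^2$. For $c_1$ small enough, Chernoff's bound gives
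$$\mathbb P\big\{\big|\|Ly\|_2^2-\sigma^2\big|>\delta/4\big\}\le2\mathrm e^{-m(\lambda\delta/4-CK\lambda^2)}\le2\mathrm e^{-cm\delta^2/K}.$$
Outside this event, $\big|\|Ly\|_2-\sigma\big|\le\delta/2$ because $\sigma\ge1/2$, so $y$ satisfies (1).

A union bound over $\mathcal S$ shows that $m\ge CK\delta^{-2}(s+\log(2/\rho))$ suffices. Finally, (15) gives
$$K\delta^{-2}=\delta^{-2}+\frac{\kappa^2}{\delta\cdot\delta n\ell}\le\delta^{-2}+C\,\Phi(\kappa,\mu,\delta).\qquad\square$$
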